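\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{An Exact Collusion Threshold for Differentially Private Cooperative Stabilization of Generic Multi-Channel Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unstable linear plant of order $n$ is shared by $N$ agents, each with $r$ inputs and $m$ outputs. They must stabilize it from a bounded initial state while hiding their input and output matrices from any $t$ honest-but-curious colluders. Let $g\le Nm$ be the largest geometric multiplicity of an unstable eigenvalue. When a trusted coordinator is allowed, infinite-horizon $(\varepsilon,\delta)$-differential privacy, with finite $\varepsilon$ and arbitrarily small $\delta$, is shown to be achievable on all compact sets of generic channels if and only if
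\[
(N-t)r\ \ge\ \max\{g,\ \min\{n,\ tm+1\}\}.
\]
If this fails, then on an open set of channels every strategy that stabilizes the noise-free plant has $\delta\ge1-t/N$. The attack uses only the colluders' own inputs and measurements, so protecting the messages does not prevent it. If the inequality holds, one linear controller with a secretly shaped dither protects against all coalitions at once, also under persistent Gaussian noise. When $2t<N$ and the network is $(t+1)$-connected, the coordinator can be removed, using a finite but not uniformly bounded number of bits per step.
\end{abstract}

\begin{IEEEkeywords}
Cooperative control, Multi-channel system, Differential privacy, Collusion, Fundamental limit
\end{IEEEkeywords}

\section{Introduction}
Robots that carry one load, or generators that feed one grid, act on a common plant and may belong to different owners. An owner may agree to help stabilize the plant without wishing to disclose what its equipment can sense and actuate. A curious partner has two sources of information: the messages it receives and its own sensors. Messages can be protected by cryptography. The sensors are harder to deal with, because the other agents cannot stabilize the plant without moving it. This paper determines when privacy is possible in spite of that.

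\subsection{Related Works}
Decentralized time-invariant stabilization of a multi-channel system is limited by fixed modes \cite{davison}, which communication removes \cite{morse}. Kim et al.\ \cite{kim} showed that the agents can also design their gains without a central authority. Zhao et al.\ \cite{zhao} recently gave a scheme that exchanges neither inputs nor feedback gains.

The closest work, and the source of the problem studied here, is that of Duan et al.\ \cite{duan}. They treated each agent's input and output matrices as private, and combined self-organization with state decomposition \cite{wang}. Their privacy result says that, under a condition on neighbor sets, the messages received by an adversary have infinitely many explanations. This is weaker than differential privacy \cite{dwork}. For instance, the first message of agent $i$ is a positive multiple of $B^i(B^i)^\top$ and discloses the column space of its input matrix $B^i$. The adversary's own measurements are not part of their analysis.

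Differentially private controllers that protect signals are designed in \cite{kawano,yazdani}. Models are protected by additive noise in \cite{bottegal}, and by Gaussian excitation in \cite{campbell}, where the privacy bound grows with the number of samples. Bassi et al.\ \cite{bassi} and Nekouei et al.\ \cite{nekouei} protect a parameter by randomizing the statistical model of the released data, which \cite{nekouei} does with a filter between the sensor and the adversary. Encrypted and secret-shared control \cite{darup,schlor} protect the computation of a control law.

Three earlier ideas are borrowed below: one-time model randomization \cite{bassi,nekouei}, the use of residuals and invariant zeros in attack detection \cite{pasqualetti}, and secure multi-party computation \cite{bgw,asharov,dolev}. The comparison of actuators with sensors also resembles the antenna count for artificial noise in wireless secrecy \cite{goel}.

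\subsection{Motivations}
Duan et al.\ point to a conflict between self-organization, which benefits from shared information, and privacy, which suffers from it. Analyzing one mechanism cannot tell whether this conflict is unavoidable. Nor does secure computation settle the matter. It hides everything except each party's own inputs and outputs, and in feedback control these are the very signals that carry the effect of the other agents. To our knowledge, no necessary and sufficient condition for private cooperative stabilization has been published.

Two questions are therefore addressed: 1) how large a coalition can be tolerated by any strategy at all; 2) whether that limit can be reached over an infinite horizon, under noise, and without a central authority.

\subsection{Contributions}
The results concern channels of equal size, honest-but-curious coalitions and bounded initial states.
\begin{enumerate}
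\item The exact collusion threshold for generic channels is found for every unstable state matrix, with a coordinator allowed (\textbf{Theorem \ref{main}}). The impossibility part covers nonlinear, time-varying and randomized strategies. It holds without noise and, under a fixed performance bound, for all sufficiently small noise (\textbf{Theorem \ref{converse}}).
\item Up to the threshold, one controller is private against all coalitions on any compact set of generic channels. Its privacy level is independent of the horizon and the noise level (\textbf{Theorem \ref{achieve}}). With an honest majority and a $(t+1)$-connected network, no coordinator is needed (\textbf{Theorem \ref{network}}).
\item Changes of the honest output matrices cost $\varepsilon=0$. For bounded and uniformly spread actuators, replacing one agent's whole channel costs $\varepsilon=O(1/N)$ when $n$, $r$ and $t$ are fixed (\textbf{Theorem \ref{more}}).
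\end{enumerate}

\subsection{Organization and Notations}
Section \ref{sec2} sets up the problem, Section \ref{sec3} states the results, Section \ref{sec4} gives examples, and Section \ref{sec5} concludes. The proofs are in the appendices.

\emph{Notations}: $M^+$ is the Moore--Penrose inverse, $\col$ stacks blocks vertically, and $\preceq$ is the semidefinite order. Total variation distance is abbreviated TV. ``Null'' and ``almost every'' refer to Lebesgue measure. A \emph{generic set} is the complement of the zero set of a nonzero polynomial. A \emph{box} is a product of compact intervals of positive length.

\section{Preliminaries and Problem Formulation}\label{sec2}
\subsection{System Model}
Consider the plant
\begin{equation}\label{plant}
s_{k+1}=As_k+\sum_{i=1}^NB^iu^i_k+\sigma\omega_k,\qquad y^i_k=C^is_k+\sigma\nu^i_k,\qquad k\ge0,
\end{equation}
where $s_k\in\R^n$, $u^i_k\in\R^r$, $y^i_k\in\R^m$, $r,m\ge1$ and $\|s_0\|\le1$. The vectors $\omega_k$ and $\nu^i_k$ are independent and standard Gaussian. The matrix $A$ and the noise level $\sigma\in[0,1]$ are public. The channel $(B^i,C^i)$ is private to agent $i$, and $\theta=(B^i,C^i)_{i=1}^N$ is known to lie in a public set $\Theta$.

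Write $\cB=[B^1,\dots,B^N]$ and $\cC=\col(C^1,\dots,C^N)$, and let $u_k$, $y_k$, $\nu_k$ be the stacked signals. An eigenvalue $\lambda$ of $A$ is \emph{unstable} if $|\lambda|\ge1$. Let $g$ be the largest geometric multiplicity of an unstable eigenvalue.

\begin{assumption}\label{asm}
$A$ has an unstable eigenvalue, and $Nm\ge g$.
\end{assumption}

Without the first condition no control is needed. Without the second, no choice of $\cC$ makes the plant detectable.

Fix $1\le t<N$. A \emph{coalition} is a set $\cS$ of between $1$ and $t$ agents who follow the strategy but pool what they see. Its complement $\cH$ consists of the \emph{honest} agents. The symbols $B_\cH$, $C_\cS$, $u_k^\cS$ and so on denote the corresponding blocks. The \emph{port record} of $\cS$ is the infinite sequence $V_\cS=(u_k^\cS,y_k^\cS)_{k\ge0}$.

\subsection{Problem of Interest}
A \emph{strategy} is any measurable, causal and possibly randomized rule that produces $u_k$ from $\theta$ and $y_0,\dots,y_k$. It may be run by a trusted coordinator, who tells each agent only its own input. The \emph{view} of $\cS$ is then $V_\cS$.

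In a \emph{distributed strategy} there is no coordinator. The agents exchange messages over a public undirected graph $\mathcal G$, with several rounds per sampling interval as in \cite{duan}, and a link is read only by its two endpoints. The view then also contains the coalition's random choices and received messages.

\begin{definition}\label{defstab}
For $\sigma=0$, a strategy is \emph{stabilizing} if $s_k\to0$ and $u_k\to0$ almost surely for all $\theta\in\Theta$ and $\|s_0\|\le1$. For any $\sigma$, it has \emph{performance $(c,\beta)$}, where $0<\beta<1$, if for all such $\theta$ and $s_0$,
\begin{equation}\label{perf}
\EE\big(\|s_k\|^2+\|u_k\|^2\big)\le c\,(\beta^k+\sigma^2),\qquad k\ge0 .
\end{equation}
\end{definition}

For $\sigma=0$ the right side of \eqref{perf} is summable, so such a strategy is stabilizing.

\begin{definition}\label{defdp}
A strategy is \emph{$(\varepsilon,\delta)$-private on $\Theta$} if
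\begin{equation}\label{dp}
\PP_{\theta,s_0}(\text{view of }\cS\in\mathcal F)\le e^{\varepsilon}\,\PP_{\theta',s_0}(\text{view of }\cS\in\mathcal F)+\delta
\end{equation}
for every coalition $\cS$, all $\theta,\theta'\in\Theta$ that agree on the channels of $\cS$, every $\|s_0\|\le1$ and every measurable set $\mathcal F$.
\end{definition}

\begin{definition}\label{defprob}
Private stabilization against $t$ agents is \emph{generically solvable} if there is a generic set $\Omega$ with the following property. For every compact $\Theta\subset\Omega$ and every $\delta>0$, some stabilizing strategy for $\sigma=0$ is $(\varepsilon,\delta)$-private on $\Theta$ with $\varepsilon<\infty$.
\end{definition}

The problem is to decide solvability from $(A,N,r,m,t)$.

\begin{remark}
Noise cannot be added to the coalition's measurements directly. It must be injected through the actuators that are to be hidden, and it must not destabilize the plant. It must also work for every coalition, since nobody knows who is curious. Finally, the view is infinite, so the coalition can average away noise of a known distribution.
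\end{remark}

\section{Main Results}\label{sec3}
\subsection{The Collusion Threshold}

\begin{theorem}\label{main}
Under Assumption \ref{asm}, private stabilization against $t$ agents is generically solvable if and only if
\begin{equation}\label{star}
(N-t)r\ \ge\ \max\{g,\ \min\{n,\ tm+1\}\}.
\end{equation}
\end{theorem}

Thus the honest agents need enough actuators to stabilize the plant by themselves. Their actuators must also outnumber the coalition's sensors, unless they suffice to actuate the whole state.

Sufficiency follows from Theorem \ref{achieve}. Necessity follows from Theorem \ref{converse}, because the intersection of a generic set with a nonempty open set contains a box. Together with Theorem \ref{network}, this gives the following special case.

\begin{corollary}\label{majority}
Let $r=m=g=1$ and $n>N/2$. Then private stabilization against $t$ agents is generically solvable if and only if $2t<N$. The same holds for distributed strategies on any $(t+1)$-connected graph.
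\end{corollary}

In secure computation, the need for an honest majority disappears once a trusted party is available. In Corollary \ref{majority} it does not, because it is imposed by the plant.

\subsection{Unavoidable Leakage Through the Plant}

\begin{theorem}\label{converse}
Suppose that Assumption \ref{asm} holds and \eqref{star} fails. There is a nonempty open set $\Omega_0$ of channels such that, for every box $\Theta\subset\Omega_0$, every $\varepsilon<\infty$ and every $\delta<1-t/N$:
\begin{enumerate}
\item For $\sigma=0$, no stabilizing strategy is $(\varepsilon,\delta)$-private on $\Theta$.
\item For each $(c,\beta)$ there is $\sigma_0>0$ such that, for $\sigma\le\sigma_0$, no strategy with performance $(c,\beta)$ is $(\varepsilon,\delta)$-private on $\Theta$.
\end{enumerate}
Except in the boundary case $g\le(N-t)r=tm<n$, the set $\Omega_0$ can be taken to be the whole parameter space.
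\end{theorem}

Appendix \ref{appA} contains the proof. The coalition subtracts its own effect from its measurements. If the honest agents take part in the stabilization, what remains is consistent with only a null set of matrices $B_\cH$. The box may be arbitrarily small, so even slight changes of the channels cannot be hidden.

\begin{remark}
The proof uses only coalitions of exactly $t$ agents. For these, the constant $1-t/N$ is optimal when $g=1$. Each generic agent can then stabilize the plant alone, so the task can be given to one uniformly chosen agent. With probability $t/N$ that agent belongs to $\cS$, and the view does not depend on the honest channels.
\end{remark}

\subsection{Privacy-Preserving State Estimator and Controller Design}
Let $\mathcal X_s$ be the stable spectral subspace of $A$. Choose $\Pi$ of full row rank with $\ker\Pi=\mathcal X_s$, and define $A_u$ by $\Pi A=A_u\Pi$. Set
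\[
L=2n+1,\qquad d=L(tr+n).
\]
All signals are taken to be zero at negative times.

\emph{Estimator.} Let $O=\col_{l=0}^{n-1}(\cC^\top\cC A^l)$. With $j=k-n+1$ and $f_l=\sum_{h=0}^{l-1}A^{l-1-h}\cB u_{j+h}$, define
\begin{equation}\label{est}
\hat x_k=\Pi f_{n-1}+\Pi A^{n-1}O^+\col_{l=0}^{n-1}\big(\cC^\top(y_{j+l}-\cC f_l)\big).
\end{equation}
If the plant is detectable, then $\ker O\subset\mathcal X_s$. In that case $\hat x_k=\Pi s_k$ whenever the noise-free equations hold on the window $j,\dots,k$.

\emph{Dither.} Let $K$ make $A_u+\Pi\cB K$ nilpotent. Put $R=[A_u^{L-1}\Pi\cB,\dots,\Pi\cB]$, and let $P=I-R^+R$ be the orthogonal projector onto $\ker R$. For $\xi\in\R^{LNr}$, write $P\xi=\col(\phi_0,\dots,\phi_{L-1})$ and define matrices $J_l$ by
\[
J_l\xi=\phi_l-K\sum_{h=0}^{l-1}A_u^{l-1-h}\Pi\cB\phi_h .
\]
Draw once, and keep secret, the matrix $\Gamma=\Gamma_0/\sqrt\tau$. Here $\Gamma_0\in\R^{LNr\times d}$ is standard Gaussian, and $\tau$ is an independent chi-square variable with four degrees of freedom.

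\emph{Controller.} With fresh, secret, standard Gaussian vectors $\eta_k\in\R^d$ and $\gamma_k\in\R^{Nr}$, apply
\begin{equation}\label{ctrl}
u_k=K\hat x_k+\varrho_k\gamma_k+\sum_{l=0}^{L-1}J_l\xi_{k-l},\qquad \xi_k=a\varrho_k\Gamma\eta_k .
\end{equation}
The amplitude $a$ is a design parameter, and $\varrho_0=1$. For $k\ge1$, $\varrho_k=\sigma$ if $\sigma>0$ and $\varrho_k=2^{-k}$ if $\sigma=0$.

To describe what a coalition sees, define its \emph{pulse space} $\cZ_\cS$. It consists of all sequences $(u_l^\cS,y_{l+1}^\cS)_{l\ge0}$ such that, for some $x\in\mathcal X_s$,
\[
u^\cS_l=0\ \ (l\ge L),\qquad y_l^\cS\in\im C_\cS\ \ (1\le l<L),\qquad y^\cS_{L+l}=C_\cS A^lx\ \ (l\ge0).
\]
This space has dimension at most $d$ and does not depend on the honest channels. By the Cayley--Hamilton theorem, a pulse can be identified with the vector $\col(u^\cS_0,\dots,u^\cS_{L-1},y^\cS_1,\dots,y^\cS_{L+n-1})$.

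Let $T_\cS$ be the matrix that gives this vector when the noise-free plant starts at rest, receives $\col(u_0,\dots,u_{L-1})$, and then receives zero input. Put
\[
M_\cS=T_\cS P,\qquad \Lambda_\cS=M_\cS M_\cS^\top .
\]

\begin{lemma}\label{mask}
Suppose that Assumption \ref{asm} and \eqref{star} hold. There are a generic set $\Omega$ and a gain $K(\theta)$ such that, on $\Omega$:
\begin{enumerate}
\item The plant is detectable, $A_u+\Pi\cB K$ is nilpotent, and $K$, $O^+$ and $P$ are continuous in $\theta$.
\item For every coalition, $M_\cS$ has constant rank and $\im M_\cS=\cZ_\cS$.
\end{enumerate}
\end{lemma}

This is proved in Appendix \ref{appB}. For $\theta,\theta'\in\Omega$ that agree on $\cS$, let $\Delta_\cS(\theta,\theta')$ be the least $\Delta\ge0$ such that
\[
e^{-\Delta}\Lambda_\cS(\theta)\preceq\Lambda_\cS(\theta')\preceq e^{\Delta}\Lambda_\cS(\theta).
\]
By Lemma \ref{mask}, the two matrices have the same image, and on a compact $\Theta\subset\Omega$ their nonzero eigenvalues are bounded above and away from zero. Hence $\Delta_\cS$ is bounded on $\Theta$.

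\begin{theorem}\label{achieve}
Suppose that Assumption \ref{asm} and \eqref{star} hold. Let $\Theta$ be a compact subset of the set $\Omega$ in Lemma \ref{mask}, and let $\delta>0$. There are $a$, $c$ and $\beta$ such that, for every $\sigma\in[0,1]$, the strategy \eqref{est}--\eqref{ctrl} has performance $(c,\beta)$ and satisfies
\begin{equation}\label{bound}
\PP_{\theta,s_0}(V_\cS\in\mathcal F)\le e^{(d^2+2)\Delta_\cS(\theta,\theta')}\,\PP_{\theta',s_0'}(V_\cS\in\mathcal F)+\delta .
\end{equation}
This holds for every coalition $\cS$, every measurable $\mathcal F$, all $\theta,\theta'\in\Theta$ that agree on $\cS$, and all $s_0,s_0'$ in the unit ball with $C_\cS s_0=C_\cS s_0'$. In particular, the strategy is $(\varepsilon,\delta)$-private on $\Theta$ with a finite $\varepsilon$ that is independent of $\delta$ and $\sigma$.
\end{theorem}

Appendix \ref{appC} gives the proof. Up to a small error, the entire infinite record depends on the honest channels only through one sample of the finite matrix $M_\cS\Gamma$. The leakage therefore does not accumulate over time. A smaller $\delta$ is obtained with a larger $a$, at the price of a larger $c$. The value of $\varepsilon$ is not claimed to be optimal.

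\subsection{Implementation by Self-Organizing Agents}
The coordinator can be replaced by secure computation. Since that tool works on finite alphabets, the real-valued loop has to be digitized without the rounding errors leaking the channels.

Write $\Gamma$, $\eta_k$ and $\gamma_k$ as continuous functions of independent uniform variables on $(0,1)$. Generate each uniform variable as a sum modulo one of $N$ private uniform \emph{seeds}, one from each agent. The right side of \eqref{ctrl}, denoted by $u_k^\circ$, is then a public function $\Phi_k$ of finitely many privately held numbers: channel entries, measurements, past inputs and seeds.

Partition $\R^r$ into cubic cells of side $\ell_k$. The \emph{$b$-digit description} of a real number specifies which interval contains it, among those cut out by the points $j2^{-b}$ with integer $|j|\le4^b$. Define a function $F_{k,b}$ of the $b$-digit descriptions of the arguments of $\Phi_k$ as follows. If all arguments with these descriptions lie in the domain of $\Phi_k$ and yield the same $N$ cells, it returns to each agent its own cell. Otherwise it returns $\bot$ to all agents.

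\begin{algorithm}[ht]
\caption{Distributed strategy of agent $i$}\label{alg}
\begin{algorithmic}[1]
\State draw the seeds for $\Gamma$;
\For{$k=0,1,\dots$}
\State measure $y_k^i$, draw the seeds for $\eta_k$ and $\gamma_k$, and set $b\gets b_k$;
\Repeat
\State take part in a secure evaluation of $F_{k,b}$, then set $b\gets b+1$;
\Until{the output is a cell}
\State apply a uniformly chosen point of that cell as $u_k^i$;
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{network}
In the setting of Theorem \ref{achieve}, suppose also that $2t<N$ and that $\mathcal G$ is $(t+1)$-connected. Then $a$, $\ell_k$ and $b_k$ can be chosen from public data so that Algorithm \ref{alg} satisfies the conclusions of Theorem \ref{achieve}, with the coalition's whole view in place of $V_\cS$. Almost surely, finitely many bits are exchanged in each step.
\end{theorem}

The proof is in Appendix \ref{appD}. This is a feasibility result: neither the communication nor the computation per step is bounded uniformly in $k$.

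If $m\ge r$ and $n>(N-t)r$, then \eqref{star} already implies $2t<N$. In that regime, on a $(t+1)$-connected graph, self-organizing agents tolerate as much collusion as a trusted coordinator does.

\subsection{Privacy Gain From Adding More Channels}

\begin{theorem}\label{more}
In the setting of Theorem \ref{achieve} or \ref{network}, $\Delta_\cS(\theta,\theta')\le\Delta$ whenever $\Delta\ge0$ and
\[
e^{-\Delta}B_\cH B_\cH^\top\preceq B'_\cH (B'_\cH)^\top\preceq e^{\Delta}B_\cH B_\cH^\top .
\]
In particular:
\begin{enumerate}
\item If $\theta$ and $\theta'$ differ only in output matrices, the exponent in \eqref{bound} is zero.
\item Suppose that they differ in one channel, and that both satisfy $\|B^i\|\le\kappa$ for all $i$ and $B_\cH B_\cH^\top\succeq\mu(N-t)I$ with $\mu>0$. Then the exponent is at most $(d^2+2)\kappa^2/(\mu(N-t))$.
\end{enumerate}
\end{theorem}

See Appendix \ref{appE} for the proof. Since $d$ does not depend on $N$, a large team with well-spread actuators conceals an arbitrary bounded change of any one member.

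\section{Examples}\label{sec4}
The following values are computed directly from \eqref{star}. For $N=10$, $n=20$ and $g=1$, the largest tolerable coalition is
\[
\begin{array}{c|ccccc}
(r,m)&(4,1)&(1,1)&(1,2)&(1,4)&(1,9)\\\hline
\text{largest }t&7&4&3&1&\text{none}
\end{array}
\]
In the first column, the construction given here uses the coordinator for $t\ge5$. In the last column, even a single curious agent is too many. Extra sensors never make stabilization harder, but they can make private stabilization impossible.

The planar transportation model in \cite{duan} has $n=4$, $g=2$ and $r=m=1$. For its state matrix with generic channels, four agents tolerate one curious member but not two, and a fifth agent raises the threshold to two. The particular channels in \cite{duan} have prescribed zero entries, and such structured families need a separate analysis.

\section{Conclusion}\label{sec5}
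For generic channels of equal size and honest-but-curious agents, the solvability of differentially private cooperative stabilization has been reduced to one inequality. Beyond the threshold, the noise-free plant exposes the agents however they communicate. Within it, a linear controller with a secretly shaped dither protects the channel matrices for all time, also under Gaussian noise. An honest majority on a sufficiently connected network can run that controller without a coordinator.

Unequal or structured channels, and agents who deviate from the strategy, have not been treated. It also remains open whether a fixed, large noise level can move the threshold.

\appendices

\section{Proof of Theorem \ref{converse}}\label{appA}
Only coalitions with $|\cS|=t$ are used. Put $q=(N-t)r$ and $p=\min\{n,tm\}$. Let $\lambda$ be an unstable eigenvalue of geometric multiplicity $g$. Let $\mathbb F=\R$ if $\lambda$ is real, and $\mathbb F=\mathbb C$ otherwise. Choose $W\in\mathbb F^{g\times n}$ of rank $g$ with $WA=\lambda W$, and fix a real unit vector $s_0$ with $Ws_0\ne0$.

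For nonreal $\lambda$, the rows of $W$ and of its conjugate are jointly independent. So in both cases $B\mapsto WB$ maps $\R^{n\times q}$ onto $\mathbb F^{g\times q}$.

\begin{lemma}\label{detect}
There are an open set $\Omega_0\neq\emptyset$, equal to the whole space outside the boundary case, a property of an agent's input sequence called being \emph{active}, and Borel sets $\cE_\cS$ of pairs (channels, port record), such that:
\begin{enumerate}
\item[(i)] For each fixed record $v$ and fixed $(B_\cS,\cC)$, the set of $B_\cH$ with $(\theta,v)\in\cE_\cS$ is null.
\item[(ii)] For almost every $\theta\in\Omega_0$, and every noise-free trajectory from $s_0$ with $s_k\to0$ and $u_k\to0$, some agent is active. Moreover, $(\theta,V_\cS)\in\cE_\cS$ whenever an agent outside $\cS$ is active.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\emph{Case 1: $q<g$.} Put $\alpha_k^i=\sum_{j<k}\lambda^{-j-1}u^i_j$, and call agent $i$ active if $\alpha^i_k\not\to0$. The sequence $x_k=Ws_0+WB_\cS\alpha_k^\cS$ is determined by $B_\cS$ and the record. Define $\cE_\cS$ by three conditions: $WB_\cH$ is injective on $\mathbb F^q$, $x_k\not\to0$, and $\operatorname{dist}(x_k,\im WB_\cH)\to0$.

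For (i), suppose that $x_k\not\to0$. Take a subsequence, bounded away from zero, along which $x_k/\|x_k\|$ converges to a vector $x_*$. This choice does not involve $B_\cH$. Membership in $\cE_\cS$ forces $\rank[WB_\cH,x_*]\le q$, which defines a null set because $q<g$.

For (ii), the plant equation and $|\lambda|\ge1$ give
\[
x_k+WB_\cH\alpha_k^\cH=\lambda^{-k}Ws_k\to0 .
\]
If no agent were active, the left side would tend to $Ws_0\ne0$. The matrix $WB_\cH$ is injective for almost every $\theta$, and then $\alpha_k^\cH\not\to0$ implies $x_k\not\to0$. The displayed limit also gives the distance condition.

\emph{Setup for the remaining cases.} If $q\ge g$, the failure of \eqref{star} means that $q<n$ and $q\le p$. Call an agent active if its input is not identically zero. Some agent is active, since otherwise $Ws_k=\lambda^kWs_0\not\to0$.

Let $\tilde C$ and $\tilde y_k$ be the first $p$ rows of $C_\cS$ and $y_k^\cS$. Let $\rho\ge1$ be the spectral radius of $A$, and put $G(z)=\tilde C(zI-A)^{-1}$. Define the residual and its transform by
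\[
e_k=\tilde y_k-\tilde CA^ks_0-\sum_{j<k}\tilde CA^{k-1-j}B_\cS u_j^\cS,\qquad \hat e(z)=\sum_{k\ge0}e_kz^{-k}.
\]
In both remaining cases, membership in $\cE_\cS$ will require
\begin{equation}\label{basic}
\rank\tilde C=p,\qquad e\not\equiv0,\qquad\limsup_k\|e_k\|^{1/k}\le\rho .
\end{equation}
Under \eqref{basic}, $G(z)$ has rank $p$ for all $z>\rho$, and $\hat e$ is analytic on $(\rho,\infty)$ with at most countably many zeros.

Along a trajectory as in (ii), the inputs are bounded. Hence the growth condition in \eqref{basic} holds, and
\begin{equation}\label{res}
\hat e(z)=G(z)B_\cH\sum_{k\ge0}u^\cH_kz^{-k},\qquad z>\rho .
\end{equation}
For almost every $\theta$, $\tilde C$ has rank $p$ and $G(z)B_\cH$ is injective for all but finitely many $z$. So \eqref{basic} holds whenever an honest agent is active.

\emph{Case 2: $g\le q<p$.} Define $\cE_\cS$ by \eqref{basic} together with $\rank[G(z)B_\cH,\hat e(z)]\le q$ for all rational $z>\rho$. Then \eqref{res} gives (ii). For (i), fix a rational $z>\rho$ with $\hat e(z)\ne0$. Since $G(z)$ is surjective and $q<p$, the rank condition confines $B_\cH$ to a proper algebraic subset.

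\emph{Case 3: $g\le q=p=tm<n$.} Define $\cE_\cS$ by \eqref{basic} together with the existence of $z>\rho$ and a unit vector $\psi\in\R^p$ such that
\[
\psi^\top[G(z)B_\cH,\ \hat e(z)]=0 .
\]
This is a Borel condition: for some integer $j\ge1$, the $p$-th singular value of the matrix has minimum zero on $[\rho+1/j,\rho+j]$.

Let $\Omega_0$ be the open set of $\theta$ for which, for every $\cS$, $\det(G(z)B_\cH)$ takes both signs on $(\rho,\infty)$. The determinant then has a zero in that interval, and \eqref{res} gives (ii).

For (i), consider all triples $(z,\psi,B)$ with $z>\rho$, $\|\psi\|=1$ and $\psi^\top G(z)B=0$. Since $\psi^\top G(z)\ne0$, they form a smooth vector bundle over the $p$-dimensional manifold of pairs $(z,\psi)$. Its fibers have dimension $(n-1)q$, so its total dimension is $p+(n-1)q=nq$. By Fubini's theorem, the pairs with $\psi^\top\hat e(z)=0$ form a null subset of the base. The part of the bundle above them is therefore null. The projection $(z,\psi,B)\mapsto B\in\R^{n\times q}$ is a smooth map between manifolds of equal dimension, so it preserves null sets. This proves (i).

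It remains to show that $\Omega_0\ne\emptyset$. Fix $z_0>\rho$ and put $D=(z_0I-A)^{-1}$. Since $g<n$, $D$ is not a multiple of the identity, so $Dv_1$ and $D^2v_1$ are independent for some $v_1$. Since $1\le p<n$, there is $C_0\in\R^{p\times n}$ of rank $p$ with $C_0Dv_1=0$ and $C_0D^2v_1\neq0$. Choose $v_2,\dots,v_p$ so that $C_0D^2v_1,C_0Dv_2,\dots,C_0Dv_p$ form a basis, and put $B_0=[v_1,\dots,v_p]$. Then $\det(C_0(zI-A)^{-1}B_0)$ has a simple zero at $z_0$.

Now take $\cC=X_1C_0$ and $\cB=B_0X_2$, where all $p\times p$ minors of $X_1$ and $X_2$ are nonzero. For every $\cS$, $\det(G(z)B_\cH)$ is a nonzero multiple of the preceding determinant. These channels lie in $\Omega_0$.
\end{IEEEproof}

\emph{Proof of part 1.} Every view contains the port record, so \eqref{dp} holds for $V_\cS$. Draw $\theta$ uniformly from $\Theta$ and run the strategy with it. Obtain $\theta'$ from $\theta$ by redrawing $B_\cH$ independently. The pair $(\theta,\theta')$ is exchangeable.

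Let $f$ be a Borel function with values in $[0,1]$. Apply \eqref{dp} to the superlevel sets of $f(\theta,\cdot)$, average over $(\theta,\theta')$, and exchange $\theta$ and $\theta'$ on the right side. This gives
\begin{equation}\label{avg}
\EE f(\theta,V_\cS)\le e^\varepsilon\,\EE f(\theta',V_\cS)+\delta .
\end{equation}
Take $f$ to be the indicator of $\cE_\cS$. By (i), the expectation on the right is zero, so $\PP((\theta,V_\cS)\in\cE_\cS)\le\delta$ for every $\cS$.

By (ii), almost surely some agent is active. That agent lies outside a fraction $1-t/N$ of the coalitions, and $(\theta,V_\cS)\in\cE_\cS$ for each of them. Averaging over $\cS$ gives $1-t/N\le\delta$, a contradiction.

\emph{Proof of part 2.} Suppose that such strategies exist along a sequence $\sigma_j\to0$. By \eqref{perf}, the laws of $(\theta,(s_k,u_k,y_k)_{k\ge0})$ are tight in the product topology. Take a weakly convergent subsequence.

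Under the limit law, $\theta$ is uniform on $\Theta$, the noise-free equations hold from $s_0$, and $\EE(\|s_k\|^2+\|u_k\|^2)\le c\beta^k$. Hence $s_k\to0$ and $u_k\to0$ almost surely. Inequality \eqref{avg} passes to the limit for continuous $f$. It extends to Borel $f$ by approximation in $L^1$ of the sum of the two laws involved. The end of the proof of part 1 used only these facts, so the same contradiction follows. \hfill$\blacksquare$

\section{Proof of Lemma \ref{mask}}\label{appB}
As in Appendix \ref{appA}, a generic real matrix has maximal rank on each real or complex eigenspace of $A$. Since $Nm\ge g$ and $Nr\ge g$, the Popov--Belevitch--Hautus (PBH) test shows that, generically, the plant is detectable and $(A_u,\Pi\cB)$ is controllable.

At one such $\theta$, Heymann's lemma gives $K_0$ and $v$ such that the single-input pair $(A_u+\Pi\cB K_0,\Pi\cB v)$ is controllable \cite{sontag}. With $K_0$ and $v$ fixed, this remains true on a generic set. There Ackermann's formula gives a rational $K(\theta)$ that makes $A_u+\Pi\cB K$ nilpotent. Restricting further to maximal rank of $O$ and $R$ makes their pseudoinverses continuous. This proves part 1.

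For part 2, fix a coalition and let $q=|\cH|r$. Since \eqref{star} is monotone in $t$, we have $q\ge\max\{g,\min\{n,|\cS|m+1\}\}$. Let $O_\cS$ be the observability matrix of $(C_\cS,A)$, and put $\mathcal K=\mathcal X_s\cap\ker O_\cS$.

\emph{Claim.} For almost every $\theta$, the following holds. Given any $w_1,\dots,w_{L-1}\in\im C_\cS$ and $x\in\R^n$, the honest inputs alone can drive the noise-free plant from rest so that
\[
C_\cS s_l=w_l\quad(1\le l<L),\qquad s_L-x\in\mathcal K .
\]

If $q\ge n$, a generic $B_\cH$ is surjective and the claim is immediate. Otherwise, $p=|\cS|m$ satisfies $p<q<n$. Fix $C_\cS$ of rank $p$ that has maximal rank on every eigenspace of $A$. Let $(\bar A,\bar B,\bar C)$ be induced by $(A,B_\cH,C_\cS)$ on $\R^n/\mathcal K$. As $B_\cH$ varies, $\bar B$ ranges over all matrices of its size.

For $\lambda\in\mathbb C$, let $\mathcal W_\lambda$ be the space of complex row vectors that vanish on $(\lambda I-\bar A)\ker\bar C$. Then
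\[
\dim\mathcal W_\lambda=p+\dim\big(\ker(\lambda I-\bar A)\cap\ker\bar C\big).
\]
The quotient has no stable unobservable mode, so this dimension is $p$ unless $\lambda$ is an unstable eigenvalue. The unstable eigenspaces are unchanged by the quotient, so in that case the dimension is at most $\max\{p,g\}\le q$.

Consequently, the pairs $(\lambda,[\psi])$ with $0\ne\psi\in\mathcal W_\lambda$ form a complex algebraic set of dimension at most $\max\{1+(p-1),\,q-1\}=q-1$. For each pair, $\psi\bar B=0$ imposes $q$ independent linear conditions on $\bar B$. The matrices $\bar B$ that satisfy this equation for some pair therefore lie in a proper complex algebraic subset, whose real points are null. So for almost every $B_\cH$,
\begin{equation}\label{nozero}
\rank\bar C\bar B=p,\qquad \psi\bar B\ne0\quad\text{for all }\lambda\in\mathbb C,\ 0\ne\psi\in\mathcal W_\lambda .
\end{equation}

Put $Z=\bar B(\bar C\bar B)^+$ and $w_L=C_\cS x$. Use the inputs
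\[
u_l^\cH=(\bar C\bar B)^+(w_{l+1}-\bar C\bar A\bar s_l)+v_l,\qquad v_l\in\ker\bar C\bar B .
\]
Then $\bar C\bar s_{l+1}=w_{l+1}$ for any choice of $v_l$, and
\[
\bar s_{l+1}=(I-Z\bar C)\bar A\bar s_l+Zw_{l+1}+\bar Bv_l .
\]
The response to the $v_l$ evolves in $\ker\bar C$. Suppose that it is not controllable there. The PBH test then gives a nonzero left eigenvector $\psi_0$ of the restriction of $(I-Z\bar C)\bar A$ to $\ker\bar C$, with some eigenvalue $\lambda$, that vanishes on $\bar B\ker\bar C\bar B$. The vector $\psi=\psi_0(I-Z\bar C)$ is nonzero, lies in $\mathcal W_\lambda$, and satisfies
\[
\psi\bar B=\psi_0\bar B\big(I-(\bar C\bar B)^+\bar C\bar B\big)=0 .
\]
This contradicts \eqref{nozero}. Since $L\ge n$, the $v_l$ can thus change $\bar s_L$ by any element of $\ker\bar C$, which proves the claim.

The property in the claim says that the map from honest inputs to $(C_\cS s_1,\dots,C_\cS s_{L-1},O_\cS s_L,\Pi s_L)$ has rank
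\[
(L-1)\rank C_\cS+\rank\col(O_\cS,\Pi).
\]
The three matrices involved are polynomial in $\theta$. Their ranks are maximal, hence constant, on a generic set. The equality holds at some point of that set, so it holds on all of it. Let $\Omega$ be the intersection of these sets, over all coalitions, with the set from part 1.

An input block lies in $\ker R$ exactly when it produces $s_L\in\mathcal X_s$. Hence $\im M_\cS\subset\cZ_\cS$. Conversely, take a pulse with terminal vector $x\in\mathcal X_s$ and apply its coalition inputs. By the claim and superposition, honest inputs can be added to produce its outputs, with $s_L\in x+\mathcal K\subset\mathcal X_s$. The total input lies in $\ker R$, so the pulse lies in $\im M_\cS$. Finally,
\[
\dim\cZ_\cS=L|\cS|r+(L-1)\rank C_\cS+\dim\mathcal X_s-\dim\mathcal K
\]
is constant on $\Omega$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{achieve}}\label{appC}
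\emph{Step 1: responses to single sources.} The closed loop is a linear time-invariant system. Its sources are $(s_0,\sigma\nu_0)$ and, for $k\ge0$, the vectors $\sigma\omega_k$, $\sigma\nu_{k+1}$, $\varrho_k\gamma_k$ and $\xi_k$. Consider each source with all others set to zero.

For $\xi_k$, the estimator is exact at all times. Induction on $l$ and the definition of $J_l$ give $u_{k+l}=\phi_l$ for $0\le l<L$, where $\col(\phi_l)=P\xi_k$. Then $\Pi s_{k+L}=RP\xi_k=0$, and all later inputs vanish.

For $\omega_k$, $\nu_{k+1}$ or $\gamma_k$, the estimator is exact from time $k+n+1$ on. By nilpotency, $\Pi s_j=0$ and $u_j=0$ for $j\ge k+2n+1=k+L$. The same holds for $(s_0,\nu_0)$ with $k=0$.

Thus every response is a free motion in $\mathcal X_s$ after $L$ steps. By continuity and compactness, the responses decay exponentially, uniformly on $\Theta$. Since $\EE\tau^{-1}=1/2$, we have $\EE\|\xi_k\|^2=a^2\varrho_k^2LNrd/2$. Summing the responses gives \eqref{perf} with $c$ independent of $\sigma$. Any $\beta<1$ that exceeds both $1/4$ and the squared spectral radius of $A$ on $\mathcal X_s$ will do.

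\emph{Step 2: the record is a sum of pulses.} Fix $\cS$ and put $d_0=\dim\cZ_\cS\le d$. Use orthonormal coordinates on $\cZ_\cS$, chosen as a function of $C_\cS$. In these coordinates, $M=M_\cS$ has full row rank, and $\Lambda=MM^\top$ is positive definite uniformly on $\Theta$.

For $k\ge1$, let $\nu_k^\perp$ be the component of $\nu_k^\cS$ orthogonal to $\im C_\cS$. It is independent of the rest of $\nu_k$. It never enters the controller, because \eqref{est} uses the measurements only through $\cC^\top y_k$.

By Step 1, once these components are removed, the sources with index $k$ contribute to the record a pulse in $\cZ_\cS$, delayed by $k$ steps. Hence $V_\cS$ is a function, independent of the honest channels, of $y_0^\cS$, $(\nu_k^\perp)_{k\ge1}$ and the pulses
\[
\zeta_k=\varrho_k\,(aY\eta_k+h_k),\qquad Y=M\Gamma,\qquad k\ge0 .
\]
Here $\varrho_kh_k$ collects all sources other than $\xi_k$, with $(s_0,\sigma\nu_0)$ included in $h_0$.

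By the choice of $\varrho_k$, the vectors $h_k$, $k\ge1$, are independent, centered and Gaussian, with a common covariance $\Sigma$. The objects $\Gamma$, $(\eta_k)$, $(h_k)_{k\ge1}$, $(\nu_k^\perp)_{k\ge1}$ and $(y_0^\cS,h_0)$ are mutually independent. Both $\|\Sigma\|$ and $\EE\|h_0\|^2$ are bounded uniformly in $\theta$, $s_0$ and $\sigma$, and neither depends on $a$.

\emph{Step 3: the terms $h_k$ can be deleted for all time.} Let $\bar V$ be obtained from $V_\cS$ by setting every $h_k$ to zero. The matrix $Y_0=\Lambda^{-1/2}Y$ is a standard Gaussian $d_0\times d$ matrix divided by $\sqrt\tau$. Consider
\[
X=(Y_0Y_0^\top,\ Y_0\eta_0).
\]
Since $d\ge d_0$, the first component is a scale mixture of nonsingular Wishart matrices. Given that component, the second is a nondegenerate Gaussian vector. So $X$ has a density on the space of pairs (symmetric matrix, vector), and this density depends only on $d_0$ and $d$.

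Condition on $(y_0^\cS,h_0)$ and $(\nu_k^\perp)$, and normalize the pulses as $\Lambda^{-1/2}\zeta_k/(a\varrho_k)$. For $\bar V$, the normalized sequence is generated from $X$ by the following rule. The first term is the vector component. The later terms are independent centered Gaussians whose covariance is the matrix component. For $V_\cS$, the normalized sequence is generated by the same rule from
\[
X+\big(a^{-2}\Lambda^{-1/2}\Sigma\Lambda^{-1/2},\ a^{-1}\Lambda^{-1/2}h_0\big).
\]
The conditional TV distance between the two infinite records is therefore at most the TV distance between $X$ and this translate.

Translation is continuous in $L^1$. As $a\to\infty$, the shift tends to zero in probability, uniformly in $\theta$, $s_0$, $\sigma$ and $\cS$. So for any $\delta'>0$, one value of $a$ makes the TV distance between $V_\cS$ and $\bar V$ at most $\delta'$ in all cases.

\emph{Step 4: privacy of $\bar V$.} The conditional law of $\bar V$ given $Y$ depends on $(\theta,s_0)$ only through $C_\cS$ and $C_\cS s_0$. Integrating out $\tau$ shows that $Y$ has the density
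\[
c_0\,(\det\Lambda)^{-d/2}\big(1+\operatorname{tr}(Y^\top\Lambda^{-1}Y)\big)^{-(dd_0+4)/2},
\]
where $c_0$ depends only on $d$ and $d_0$. If $e^{-\Delta}\Lambda\preceq\Lambda'\preceq e^\Delta\Lambda$, the logarithm of the ratio of the two densities is everywhere at most
\[
\tfrac12dd_0\Delta+\tfrac12(dd_0+4)\Delta\le(d^2+2)\Delta .
\]
Hence $\bar V$ satisfies \eqref{bound} with $\delta=0$.

Let $\varepsilon$ be the supremum of $(d^2+2)\Delta_\cS$ over all coalitions and admissible pairs in $\Theta$. By Step 3, $V_\cS$ satisfies \eqref{bound} with the additive term $(1+e^\varepsilon)\delta'$. Choose $\delta'=\delta/(1+e^\varepsilon)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{network}}\label{appD}
We use the following theorem of Ben-Or, Goldwasser and Wigderson \cite{bgw}, proved in full in \cite{asharov}. Let $2t<N$, and let $N$ parties be joined by pairwise private channels. Any function on finite sets, with one input and one output per party, can be evaluated exactly by exchanging finitely many bits. Moreover, the view of any $t$ or fewer honest-but-curious parties has a law that depends only on their own inputs and outputs.

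The private channels are built on $\mathcal G$ in the standard way \cite{dolev}. By Menger's theorem, nonadjacent agents are joined by $t+1$ internally disjoint paths. A message is split into $t+1$ random additive shares modulo two, one for each path. A coalition that contains neither endpoint misses a path and sees only independent uniform bits.

Choose $a$ and $\varepsilon$ from Theorem \ref{achieve} with $\delta/2$ in place of $\delta$. Assume without loss of generality that $\delta\le1$, and put
\[
\delta'=\frac{\delta}{4(1+e^\varepsilon)},\qquad \ell_k=\frac{2^{-k-1}\delta'\varrho_k}{Nr}.
\]

\emph{Step 1: rounding.} First consider a coordinator who computes $u_k^\circ$ from the inputs actually applied, and replaces each agent's block by a uniform point of its cell.

Given $\Gamma$, all $\eta_j$, the plant noise and the past inputs, $u_k^\circ$ is Gaussian with covariance $\varrho_k^2I$. Averaging a density on $\R$ over intervals of length $\ell$ changes it in $L^1$ by at most $\ell$ times the $L^1$ norm of its derivative. Applying this to each coordinate shows that rounding changes the conditional law of $u_k$ by at most $Nr\ell_k/\varrho_k=2^{-k-1}\delta'$ in TV. Coupling the two loops step by step, the rounded infinite trajectory is within TV distance $\delta'$ of that of \eqref{ctrl}.

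The rounding error enters the loop in the same way as $\varrho_k\gamma_k$, and its norm is at most $2^{-k}$. So \eqref{perf} holds for the rounded loop with a larger $c$.

\emph{Step 2: finite precision.} The function $\Phi_k$ is continuous on the open set where $\theta\in\Omega$ and no sum of seeds is an integer. Almost surely, the true argument lies in this set and each block of $u_k^\circ$ is interior to its cell. Thus the loop in Algorithm \ref{alg} ends, and the algorithm produces exactly the rounded trajectory.

By \eqref{perf}, the argument of $\Phi_k$ lies in a fixed compact subset of that open set with probability arbitrarily close to one. By the conditional Gaussian law, the probability that $u_k^\circ$ is within a given distance of a cell boundary tends to zero with that distance. Both statements are uniform in $\theta\in\Theta$ and $s_0$. Uniform continuity near the compact subset therefore gives a public $b_k$ such that the first evaluation at time $k$ returns $\bot$ with probability at most $2^{-k-1}\delta'$. With probability at least $1-\delta'$, the output $\bot$ never occurs.

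\emph{Step 3: simulating the view.} The trajectory depends on the seeds only through their sums modulo one. Each sum contains an honest seed, so the coalition's seeds are independent of the trajectory.

Given a port record and the coalition's own channels, construct a view as follows. Draw the coalition's seeds independently. Read its cells, and its choices within them, from $u_k^\cS$. For each $k$, sample its view of one secure evaluation of $F_{k,b_k}$ from its own inputs and outputs, as the cited theorem permits. This construction uses nothing about the honest channels.

The secure evaluations use fresh randomness that does not affect the trajectory. So when the construction is applied to the rounded record, it can be coupled to agree with the true view unless $\bot$ occurs. By Steps 1 and 2, the true view is within TV distance $2\delta'$ of this construction applied to the record of \eqref{ctrl}.

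Inequality \eqref{bound} is preserved by such post-processing. Hence it holds for the whole view, with the additive term $\delta/2+2\delta'(1+e^\varepsilon)=\delta$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{more}}\label{appE}
Since $P$ is the orthogonal projector onto $\ker R$, every vector $v$ satisfies
\[
v^\top\Lambda_\cS v=\|PT_\cS^\top v\|^2=\min_w\|T_\cS^\top v-R^\top w\|^2 .
\]
The honest inputs enter $T_\cS$ and $R$ only through the products $B_\cH u_l^\cH$. Therefore
\[
v^\top\Lambda_\cS v=\min_w\Big(Q(v,w)+\sum_{l=0}^{L-1}\chi_l(v,w)^\top B_\cH B_\cH^\top\chi_l(v,w)\Big),
\]
where the quadratic form $Q\ge0$ and the linear maps $\chi_l$ do not depend on the honest channels.

Under the hypothesis, replacing $B_\cH$ by $B'_\cH$ changes the expression in parentheses by a factor between $e^{-\Delta}$ and $e^\Delta$, for every $w$. The same is true of its minimum, so $\Delta_\cS\le\Delta$.

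Part 1 is the case $\Delta=0$. For part 2,
\[
B'_\cH(B'_\cH)^\top\preceq B_\cH B_\cH^\top+\kappa^2I\preceq\Big(1+\frac{\kappa^2}{\mu(N-t)}\Big)B_\cH B_\cH^\top ,
\]
and the same holds with $\theta$ and $\theta'$ exchanged. The bound follows from $\log(1+x)\le x$. \hfill$\blacksquare$

\end{document}
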